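\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{defn}{Definition}
\newcommand{\struc}[1]{\operatorname{struc}[#1]}
\newcommand{\ray}[1]{\operatorname{ray}[#1]}
\newcommand{\av}[1]{\langle #1\rangle_\alpha}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Eq}[1]{Eq.~\ref{#1}}

\title{Recovering the Earth Mover's Flow of a Noisy Residual}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}

The \emph{structure} of Puthawala, Hauck and Osher measures the residual of an inverse problem by an Earth Mover's Distance. Noise of size $\sigma$ on pixels of side $\epsilon$ changes it by $O(\sigma\epsilon)$, up to a logarithm. The same computation returns an optimal flow, and we ask whether this flow is equally robust. It is not. For every nonconstant Lipschitz modeling error, in every dimension $d\ge2$, the flow converges in $L^1$ to the noiseless flow if and only if $\sigma\sqrt\epsilon\to0$. There is no logarithmic correction, even in the plane. For layered errors we show that $\sigma\sqrt\epsilon$ is also the exact rate. Between the two thresholds the flow has the right direction and total cost but the wrong magnitude, and it is relayed along segments whose characteristic length is $1/(\sigma^2\epsilon)$.

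\section{Introduction}

\subsection{Motivation}

When an overdetermined inverse problem is solved with the wrong forward operator, the residual contains a coherent error as well as noise. Puthawala, Hauck and Osher \cite{PHO} detect this error by the Earth Mover's Distance (EMD) between the positive and negative parts of the centered residual. They call this number the structure, and prove that it is small for pixel noise.

The EMD is the cost of a flow. In their first experiment the flow looks disordered when the operator is nearly correct and organized when it is not, and they suggest using it to repair the operator. To do so, one needs to know when the flow of the residual is close to the flow of the coherent error. A bound on the structure of the noise does not settle this. The cost of a flow is not strictly convex, so flows of nearly equal cost can be far apart.

\subsection{Prior Work}

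The effect of noise on transport \emph{costs} has been studied extensively. Besides \cite{PHO}, there is the work of Engquist and Froese \cite{EF} on the quadratic misfit, and the theory of random matching going back to \cite{AKT}. Recent results include the exact asymptotic $W_1$ matching cost on the two-dimensional torus \cite{AGGT}, and large-scale regularity for power costs between nearly uniform measures \cite{GKT}.

The magnitude of the optimal flow is known as the transport density. Its existence, uniqueness and description along transport rays are established in \cite{EG,CFM,FM}; see also \cite{San,Kla}. It need not inherit the regularity of the data \cite{Dwe}. Uniqueness implies that the flow is weakly stable. We know of no result on its strong convergence under white noise, a perturbation which need not be small in any $L^p$ norm.

\subsection{Our contribution}

We find the exact noise level at which the flow stops being recoverable (Theorem \ref{thm:main}). We also obtain the sharp rate for layered errors (Theorem \ref{thm:layer}) and describe the flow beyond the threshold (Theorem \ref{thm:length}).

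The square root has a simple origin. The flow is obtained by integrating the residual along transport rays, and the integral of the noise over a segment of length $\lambda$ has size $\sigma\sqrt{\epsilon\lambda}$. There are two difficulties. The rays depend on the noise, so they could follow exceptional segments. They could also break up or focus on small scales without affecting the cost. We handle the first by counting families of rays, and the second by a rigidity argument.

\section{Background}

\subsection{Inverse Problems}

Let $Y=[0,1]^d$ with $d\ge2$ be divided into half-open pixels $Q$ of side $\epsilon=2^{-\ell}$, and let $R_\ell$ denote averaging over pixels. The noise is
\[
h=\sigma\sum_Q\xi_Q\chi_Q .
\]
The $\xi_Q$ are i.i.d.\ with a fixed sub-Gaussian law of mean zero and variance one. The level $\sigma=\sigma_\ell>0$ is arbitrary. We consider residuals of the form
\begin{equation}\label{model}
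r=g+h+z,\qquad \E\norm{z}_\infty^2\le C(1+\sigma)^2\epsilon^2,
\end{equation}
where $g$ is a fixed nonconstant Lipschitz function and the remainder $z$ may depend on $h$. Subtracting means preserves \Eq{model}, so we assume $\int r=\int g=0$. Since the flow is homogeneous of degree one, large $\sigma$ also describes a small error under fixed noise.

The simplest example is $r=R_\ell g+h$. Another is the least squares residual when the space of unknowns is fixed and the data are refined. Indeed, suppose that the true and assumed operators $\mathcal L_{\hat\theta}$ and $\mathcal L_\theta$ map this space into Lipschitz functions, and let $\Pi$ project onto the range of $R_\ell\mathcal L_\theta$. Then $(I-\Pi)R_\ell\mathcal L_{\hat\theta}u=g+O(\epsilon)$, where $g$ is the part of $\mathcal L_{\hat\theta}u$ orthogonal to the range of $\mathcal L_\theta$. Moreover $\Pi h$ has boundedly many coefficients, each of variance $O(\sigma^2\epsilon^d)$.

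Constants $c,C>0$ may depend on $d$, $g$, the law of $\xi_Q$ and the constant in \Eq{model}, but not on $\ell$ or $\sigma$. Expectations of suprema are outer expectations.

\subsection{Earth Mover's Distance}

For bounded $f$ of mean zero, the structure is
\[
\struc f=\min\Big\{\int_Y|m| :\ \nabla\cdot m=f,\ m\cdot n=0\text{ on }\partial Y\Big\}
=\max_{\operatorname{Lip}\phi\le1}\int_Y\phi f .
\]
The minimizer is unique and integrable \cite{FM,San}. We call it the \emph{flow} $m[f]$. A maximizer $\phi$ is a \emph{potential}, and $m[f]=-|m[f]|\nabla\phi$. The two noise scales that matter are
\[
s=\sigma\sqrt\epsilon,\qquad
\nu=\begin{cases}\sigma\epsilon\sqrt\ell,&d=2,\\ \sigma\epsilon,&d\ge3.\end{cases}
\]
Let $m_0=\nabla\Delta^{-1}(r-g)$, with Neumann conditions. The covariance of $h$ is $\sigma^2\epsilon^d$ times a projection of rank $\epsilon^{-d}$, and the $i$th eigenvalue of $(-\Delta)^{-1}$ is $O(i^{-2/d})$. This gives the standard bound
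\begin{equation}\label{floor}
\E\struc{r-g}^2\le\E\norm{m_0}_2^2\le C(\nu+\epsilon)^2 .
\end{equation}
Thus $\struc r\to\struc g$ in probability whenever $\nu\to0$.

\subsection{Transport rays}

A \emph{ray} of a 1-Lipschitz function $\phi$ on $Y$ is a maximal open segment along which $\phi$ decreases at unit rate. Distinct rays are disjoint, and their direction is $e=-\nabla\phi$.

\begin{defn}[Needle]
A needle $\alpha=(y_0,e,\lambda,\beta)$ consists of a segment $y_\alpha(u)=y_0+u\lambda e$, $|u|<1/2$, contained in $Y$, with $|e|=1$ and $\lambda\ge0$, and a symmetric matrix $\beta$ with $\beta e=0$ and $\norm\beta_{\rm op}\le2$. Let $J_\alpha(u)$ be the probability density proportional to $\det(I+u\beta)$, and set
\[
\av f=\int_{-1/2}^{1/2}f(y_\alpha)J_\alpha\,du,\qquad
a_\alpha[f](u)=\frac{\lambda}{J_\alpha(u)}\int_{-1/2}^u\big(f(y_\alpha)-\av f\big)J_\alpha\,du' .
\]
For $\lambda>0$ set $B_\alpha(u)=\lambda^{-1}\beta(I+u\beta)^{-1}$.
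\end{defn}

Needles form a compact space. Each $J_\alpha$ is a log-concave polynomial of degree less than $d$, and by Cramer's rule
\begin{equation}\label{Jbound}
J_\alpha\le C,\qquad \lambda J_\alpha|B_\alpha|\le C,\qquad -I/l_+\le B_\alpha\le I/l_- .
\end{equation}
Here $l_-$ and $l_+$ are the distances to the initial and terminal points. Since $J_\alpha$ is unimodal, $|a_\alpha[f]|\le2\lambda\norm f_\infty$, and $a_\alpha[f]$ tends to zero at both ends.

We use the following known facts \cite{EG,CFM,FM,Kla}.
\begin{itemize}
\item[(F1)] If $y,y'$ are at distance at least $\rho$ from the ends of their rays, then $|e(y)-e(y')|\le C|y-y'|/\rho$.
\item[(F2)] Apart from a null union of rays, each ray carries a needle $\alpha$ for which $J_\alpha$ is the conditional density of Lebesgue measure. The approximate differential of $e$ equals $B_\alpha$ almost everywhere on the rays. Regard points on no ray as needles of length zero, and let $q_\phi$ be the law of the needle through a uniform point. Then $\int_Yf=\int\av f\,dq_\phi$.
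\item[(F3)] If $\phi$ is a potential of $f$, then $\av f=0$ and $|m[f]|=a_\alpha[f]\ge0$ on $q_\phi$-almost every needle.
\end{itemize}
The formulas in (F2) come from the area formula for $(x,t)\mapsto x+te(x)$, with $x$ in a level set of $\phi$. See \cite[Theorems 1.4, 1.5, 2.10 and Section 3]{Kla} for the disintegration, the mass balance and the required $C^{1,1}$ regularity. We write $\lambda(y)$ for the length of the needle through $y$.

\section{Applying transport rays to noisy residuals}

\subsection{Introduction to the ray discrepancy}

Fact (F3) suggests measuring a perturbation by its partial integrals along rays.

\begin{defn}[Ray discrepancy]
For bounded $k$, let
\[
D_\alpha(k)=\lambda\sup_u\Big|\int_{-1/2}^uk(y_\alpha)J_\alpha\,du'\Big|,\qquad
\ray k=\sup_{\operatorname{Lip}\phi\le1}\int D_\alpha(k)\,dq_\phi .
\]
\end{defn}

This is a semi-norm, and $D_\alpha(k)\le\lambda\norm k_\infty$. All proofs are in Appendix \ref{app}.

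\begin{prop}[Basic properties of the ray discrepancy]\label{prop:basic}
Let $k$ be bounded with mean zero, and let $\phi$ be a potential of $g+k$. Then
\begin{enumerate}
\item $\av{\big|\,|m[g+k]|-a_\alpha[g]\,\big|}\le2D_\alpha(k)$ for $q_\phi$-almost every $\alpha$;
\item $\struc k\le2\ray k$;
\item $\int\av g^2\,dq_\phi\le C\ray k$.
\end{enumerate}
\end{prop}

The first property removes $k$ from the formula for the flow, but the needles still depend on $k$. The next result shows that this dependence is harmless. It requires no regularity of $m[g]$.

\begin{prop}[Continuity of the flow]\label{prop:cont}
If the functions $k_n\in L^\infty(Y)$ have mean zero and $\ray{k_n}\to0$, then $m[g+k_n]\to m[g]$ in $L^1(Y)$.
\end{prop}

\subsection{Theoretical Results}

\begin{theorem}[Ray discrepancy of noise]\label{thm:noise}
For $0<L\le\sqrt d$,
\[
\E\sup_{\operatorname{Lip}\phi\le1}\int_{\{\lambda\le L\}}D_\alpha(h)\,dq_\phi\le C\sigma\sqrt{\epsilon L}.
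\]
In particular, $\E\ray{r-g}\le C(\sigma\sqrt\epsilon+\epsilon)$.
\end{theorem}

For $F\in L^1(Y)$, extended by zero, let $\omega_F(\epsilon)=\sup_{|x|\le\epsilon}\norm{F(\cdot+x)-F}_{L^1(\mathbb R^d)}$. This tends to zero with $\epsilon$. Our main result is the following.

\begin{theorem}[Exact threshold for the flow]\label{thm:main}
As $\ell\to\infty$, the following are equivalent:
\begin{enumerate}
\item $\sigma\sqrt\epsilon\to0$;
\item $\E\norm{m[r]-m[g]}_1\to0$;
\item $\norm{m[r]-m[g]}_1\to0$ in probability.
\end{enumerate}
Moreover, for all large $\ell$, with probability at least $1/2$,
\begin{equation}\label{lower}
\norm{m[r]-m[g]}_1\ge c\min(1,\sigma\sqrt\epsilon)-C\big(\epsilon+\omega_{|m[g]|}(\epsilon)\big).
\end{equation}
\end{theorem}

\begin{theorem}[Exact rate for a layered error]\label{thm:layer}
Let $g(y)=\gamma(y_1)$ with $\gamma'\le-c<0$. Suppose that $\sigma$ is bounded away from zero and $\nu$ is bounded. Then for all large $\ell$, with constants that also depend on these bounds,
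\[
c\min(1,\sigma\sqrt\epsilon)\le\E\norm{m[r]-m[g]}_1\le C\min(1,\sigma\sqrt\epsilon).
\]
\end{theorem}

\begin{theorem}[The flow between the two thresholds]\label{thm:length}
Suppose that $\sigma\sqrt\epsilon\to\infty$ and $\nu\to0$, and let $\phi_g$ be a potential of $g$. For every $\kappa>0$ there is $\Lambda$ such that, for all large $\ell$, with probability at least $1-\kappa$, every potential $\phi$ of $r$ satisfies
\[
\int_Y|m[g]|\,|\nabla\phi-\nabla\phi_g|^2\le\kappa,\qquad
\int_{\{\lambda\le1/(\Lambda\sigma^2\epsilon)\}}|m[r]|\le\kappa,\qquad
\Big|\Big\{\lambda\ge\frac{\Lambda}{\sigma^2\epsilon}\Big\}\Big|\le\kappa .
\]
\end{theorem}

In this regime the arrows point the right way. Yet outside a set of small volume, no optimal plan moves mass farther than $\Lambda/(\sigma^2\epsilon)$, which tends to zero. Rays much shorter than this carry almost none of the cost.

\subsection{Comparison with prior work}

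\begin{itemize}
\item At fixed $\sigma$, \cite[Theorem 1]{PHO} and \Eq{floor} show that the structure is accurate to order $\epsilon$, up to a logarithm. By Theorem \ref{thm:layer}, the flow of even a linear ramp is accurate only to order $\sqrt\epsilon$.
\item Line integrals of pixel patterns appear in the checkerboard problem of Kolountzakis \cite{Kol}. A union bound over all segments, as used there, gives $\sigma\sqrt{\epsilon\ell}$. Theorem \ref{thm:noise} removes the logarithm because rays of one potential cannot choose their directions independently. The counting is in the spirit of greedy lattice animals \cite{CGGK}.
\item The closest analogue of Proposition \ref{prop:cont} for the quadratic cost is the second order stability theorem of De Philippis and Figalli \cite{DF}. It assumes $L^1$ convergence of the densities, which fails here. Our proof combines Young measures with the classical comparison of two Riccati equations.
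\end{itemize}

\section{Conclusion}

The structure of a residual is reliable once $\nu$ is small, while its flow is reliable exactly when $\sigma\sqrt\epsilon$ is small. An orderly plot of the flow therefore does not show that its magnitude reflects the operator error. One remedy is to average the data over blocks of $N^d$ pixels, which divides $\sigma\sqrt\epsilon$ by $N^{(d-1)/2}$.

The threshold holds for every nonconstant Lipschitz error, but we have proved a matching rate only for layered errors. Our results concern the exact flow, and do not address its finite difference approximations.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Proposition \ref{prop:basic}]
By (F3), $|m[g+k]|=a_\alpha[g]+a_\alpha[k]$. Since $J_\alpha|a_\alpha[k]|\le2D_\alpha(k)$, the first claim follows. The same argument with $g=0$ gives the second. For the third, $\av g=-\av k$, so integration by parts gives
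\[
\av g^2=\av{g(k-\av k)}-\av{gk}=-\av{a_\alpha[k]\,\partial_eg}-\av{gk}.
\]
Integrate against $q_\phi$ and use $|\int gk|\le\operatorname{Lip}(g)\struc k$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:cont}]
Let $\phi_n$ be a potential of $g+k_n$ with $\phi_n(0)=0$, and put $q_n=q_{\phi_n}$ and $a=|m[g]|$. Let $\tilde m_n$ equal $a_\alpha[g]e$ on each needle of $\phi_n$. These fields are uniformly bounded. By Proposition \ref{prop:basic}, $\norm{m[g+k_n]-\tilde m_n}_1\to0$ and $\struc{k_n}\to0$. Hence any weak $L^2$ limit of $\tilde m_n$ is admissible for $g$ and costs at most $\struc g$. By uniqueness, $\tilde m_n\rightharpoonup m[g]$. It remains to prove
\begin{equation}\label{goal}
\limsup_n\norm{\tilde m_n}_2\le\norm a_2 .
\end{equation}

\emph{Step 1: limit needles.} Passing to a subsequence, assume that $\phi_n\to\phi$ uniformly and $q_n\to q$ weakly. Then $\phi$ is a potential of $g$, and $\int\av f\,dq=\int_Yf$. By dominated convergence, $\av g$, $\av{\min(a_\alpha[g],0)}$ and $\av{a_\alpha[g]^2}$ are continuous in $\alpha$. Proposition \ref{prop:basic} therefore gives
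\begin{equation}\label{balance}
\av g=0,\qquad a_\alpha[g]\ge0\qquad\text{for $q$-almost every }\alpha .
\end{equation}
In particular, $g\ge0$ at the initial point of such a needle and $g\le0$ at its terminal point. Also $g$ vanishes somewhere on it, so $|g|\le C\lambda$ along it. By \Eq{Jbound}, $\av{|g||B_\alpha|}\le C$, where we set $gB_\alpha=0$ if $\lambda=0$. The Radon--Nikodym theorem gives a matrix field $\bar B$ on $\{g\neq0\}$ with
\[
\int_Eg\bar B\,dy=\int\av{\chi_E\,gB_\alpha}\,dq\qquad\text{for Borel sets }E .
\]

On the rays of $\phi$, let $B(y)$ and $M(y)$ be the matrices $\lambda^{-1}\beta(I+u\beta)^{-1}$ and $I+u\beta$ supplied by (F2) for $\phi$. As above, $gB$ is integrable. By uniform convergence, $q$-almost every needle of positive length lies in a ray of $\phi$ and has its direction. The rays excluded in (F2) and (F3) form a null set, so the needles in them have $q$-measure zero.

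\emph{Step 2: we claim that $g(\bar B-B)\le0$ as symmetric matrices.} Let $U$ be an open ball of radius $\rho$ whose closed double $U'$ lies in $\{g>0\}\cap\operatorname{int}Y$. Let $\mathcal O$ be the open set of needles whose terminal point is outside $U'$. Since $q(\mathcal O)=1$, we have $q_n(\mathcal O)\to1$. Thus the set $G_n$ of points of $U$ whose $\phi_n$-needle is in $\mathcal O$ satisfies $|U\setminus G_n|\to0$. Define
\[
\psi_n(y)=\min_{x\in\partial U'}\big(\phi_n(x)+|y-x|\big),\qquad y\in U .
\]
This function is 1-Lipschitz and equals $\phi_n$ on $G_n$. Hence $\psi_n\to\phi$ uniformly on $U$. The measure $\rho^{-1}I-D^2\psi_n$ is nonnegative, and by (F2) its Lebesgue density on $G_n$ is $\rho^{-1}I+B_\alpha$. For $0\le w\in C_c^\infty(U)$ and a unit vector $v$, it follows that
\[
\int_U\big(\rho^{-1}w-\psi_n\partial_v^2w\big)\ge\int\chi_{\mathcal O}(\alpha)\av{w\,(\rho^{-1}+v\cdot B_\alpha v)}\,dq_n .
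\]
By \Eq{Jbound}, the expression being averaged is nonnegative for $\alpha\in\mathcal O$. Fatou's lemma shows that the integrand on the right is lower semicontinuous in $\alpha$. Passing to the limit gives $-D^2\phi\ge\bar B\,dy$ on $U$. Almost every point of $U$ is on a ray of $\phi$ by (F3), so taking Lebesgue densities gives $B\ge\bar B$. Reversing all signs gives the opposite inequality on $\{g<0\}$. This proves the claim.

\emph{Step 3: rigidity.} Along a limit needle of positive length, let $\Theta_\alpha=\tr\big(M(B_\alpha-B)M\big)$. With dots denoting arc length derivatives,
\[
\dot M=BM=MB,\qquad \dot B=-B^2,\qquad \dot B_\alpha=-B_\alpha^2 .
\]
Hence $\dot\Theta_\alpha=-|(B_\alpha-B)M|^2$, in the Frobenius norm. We integrate by parts using $\av g=0$. The boundary terms vanish because $J_\alpha\Theta_\alpha$ is bounded and $a_\alpha[g]$ tends to zero at the ends. By Step 2,
\[
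0\ge\int_Yg\tr\big(M(\bar B-B)M\big)=\int\av{g\Theta_\alpha}\,dq=\int\av{a_\alpha[g]\,|(B_\alpha-B)M|^2}\,dq .
\]
By \Eq{balance}, for almost every needle either $a_\alpha[g]\equiv0$, or $B_\alpha=B$ at some point. In the second case $B_\alpha=B$ along the whole needle, by uniqueness for the Riccati equation. Then $a_\alpha[g]$ and $a$ both solve $\dot a+a\tr B=g$, so $(a_\alpha[g]-a)\det M$ is constant. Its limit at the initial point of the needle is nonpositive. In both cases $0\le a_\alpha[g]\le a$, and so
\[
\lim_n\norm{\tilde m_n}_2^2=\int\av{a_\alpha[g]^2}\,dq\le\int_Ya^2 .
\]
This is \Eq{goal}.
\end{proof}

The probabilistic estimates use three lemmas about short pieces of rays. Fix a dyadic $\rho\in[\epsilon,1]$ and put $K=\rho/\epsilon$. A \emph{slab} is a set $\{y\in Y:p\rho\le y_i\le(p+1)\rho\}$ with $0\le p<1/\rho$ an integer. A \emph{chord} is a segment of length at most $\sqrt d\rho$ joining the two faces of a slab. The pixel grid divides each face into $n=\epsilon^{1-d}$ cells. A \emph{tube} is the set of chords joining two given cells. It meets at most $CK$ pixels and covers a volume of at most $\rho/n$.

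Given $\phi$, assign to each ray the first axis $i$ that maximizes $|e_i|$. The slabs normal to this axis cut the ray into chords and at most two remainders. Call such a chord \emph{deep} if it is at distance at least $\rho$ from both ends of the ray. On a deep chord, \Eq{Jbound} gives
\begin{equation}\label{harnack}
|\dot J_\alpha|\le(d/\rho)J_\alpha .
\end{equation}

\begin{lemma}[Rays cannot favor exceptional tubes]\label{lem:count}
Suppose each tube $T$ has a weight $w_T\ge0$ that depends only on the noise in the pixels meeting $T$, with $\E\exp(w_T)\le2$. Put $w_\phi(y)=w_T$ if $y$ lies on a deep chord of $\phi$ belonging to $T$, and $w_\phi(y)=0$ otherwise. Then for $t\ge0$,
\[
\E\sup_{\operatorname{Lip}\phi\le1}\int_Y(w_\phi-t)_+\le C\big(\exp(-ct)+\epsilon\big).
\]
\end{lemma}

\begin{proof}
Fix a slab. By (F1) and Gronwall's inequality, the distance between two deep chords of $\phi$, measured at equal heights, changes by a bounded factor across the slab. Color each tube by the residues modulo $A$ of the indices of its two cells. If the constant $A$ is large, the tubes of one color that contain deep chords of $\phi$ have two properties. No pixel meets two of them, and the distance between any two exit cells is at most $C$ times the distance between the entry cells. Call a family with these properties admissible.

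We count admissible families of $p$ tubes. Order the $n$ entry cells along a nearest-neighbor path. There are $\binom np$ choices for the entry cells and $n$ choices for the first exit cell. After a gap of $b$ steps in the path, there are at most $(Cb)^{d-1}$ choices for the next exit cell. The gaps sum to at most $n$, so the arithmetic-geometric mean inequality bounds the total by $(3n/p)^{Cp}$.

Let $Z$ be the maximum of $\sum_Tw_T-C_0p\log(3n/p)$ over admissible families, the empty family contributing zero. The weights in one family are independent. For large $C_0$,
\[
\E\exp Z\le1+\sum_{p=1}^n2^p(3n/p)^{(C-C_0)p}\le2 .
\]
Subfamilies of admissible families are admissible. Restricting to the tubes with $w_T>t$, every admissible family therefore satisfies
\[
\sum_T(w_T-t)_+\le Z+\max_p\big(C_0p\log(3n/p)-tp\big)\le Z+3C_0n\exp(-t/C_0).
\]
Multiply by $\rho/n$, and sum over the colors and the $d/\rho$ slabs. Finally, $1/n\le\epsilon$.
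\end{proof}

Parametrize chords by their relative height $v\in[0,1]$ in the slab. Let $P_v$ be the part of the chord $P$ below height $v$, and put
\[
H_P(v)=\frac1{\sigma\sqrt{\epsilon\rho}}\int_{P_v}h\,dl .
\]

\begin{lemma}[Noise in one tube]\label{lem:tube}
For each tube $T$, the variable $H_T^*=\sup_{P\in T,\,v}|H_P(v)|$ has sub-Gaussian norm at most $C$. For $0<\delta<1$ there is a deterministic map $\pi:T\to T$, taking at most $C\delta^{-C}$ values, with $\E\sup_P\norm{H_P-H_{\pi P}}_{L^1(0,1)}\le\delta^2$.
\end{lemma}

\begin{proof}
Each $H_P(v)$ is a linear form in the same $O(K)$ variables $\xi_Q$, with coefficients at most $CK^{-1/2}$. The length of $P_v\cap Q$ is a semialgebraic function of $P$, $v$ and the position of $Q$, of complexity depending only on $d$. These lengths form VC-subgraph classes of bounded dimension \cite{GJ}, whether they are viewed as functions of $Q$ or of $(Q,v)$. A uniformly bounded class of this kind has $L^2$ covering numbers at most $Ct^{-C}$ at radius $t\le1$, for every probability measure \cite[Theorem 2.6.7]{VW}. So the coefficient vectors have such covering numbers in $\ell^2$ when indexed by $(P,v)$, and in $L^2(dv;\ell^2)$ when indexed by $P$.

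Dudley's entropy bound \cite[Section 2.2]{VW} gives the first claim. It also bounds by $C\sqrt t$ the expected largest increment between coefficient vectors at distance at most $t$. Let $\pi$ project onto a $t^2$-net in $L^2(dv;\ell^2)$. The coefficient vectors of $H_P(v)$ and $H_{\pi P}(v)$ are within $t$, except for a set of $v$ of measure at most $t^2$. The expectation in the second claim is thus at most $C\sqrt t$. Take $t=c\delta^4$.
\end{proof}

\begin{lemma}[Long rays make the flow rough]\label{lem:rough}
There are constants $\delta_0,C_1>0$ with the following property. Let $F\in L^1(Y)$ be deterministic, let $0<\delta<\delta_0$, and let $\rho\in[\epsilon\delta^{-2},1]$ be dyadic. There is a random variable $\zeta\ge0$ with $\E\zeta\le C\delta^c$ such that, for every potential of $r$,
\[
\big\lVert\,|m[r]|-F\big\rVert_1\ge c\,\delta\sigma\sqrt{\epsilon\rho}\,\big(|\{\lambda\ge C_1\rho\}|-\zeta\big)-C\big(\epsilon+\rho\norm z_\infty+\omega_F(\epsilon)\big).
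\]
\end{lemma}

\begin{proof}
On a deep chord, let $j(v)$ be the density $J_\alpha$ normalized by $j(0)=1$. By \Eq{harnack}, $j$ belongs to the set $\mathcal J$ of polynomials of degree less than $d$ with $C^{-1}\le j\le C$ on $[0,1]$. For any chord $P$ and $j\in\mathcal J$, put
\[
X_{P,j}(v)=\int_0^vj\,dH_P=j(v)H_P(v)-\int_0^vj'H_P .
\]
Fix one chord in each tube $T$, and let $g_T(v)$ and $F_T(v)$ be the restrictions of $g$ and $R_\ell F$ to it. Let $V_T\subset L^1(0,1)$ be spanned by the functions
\[
1,\qquad \int_0^vg_T(x)x^i\,dx,\qquad F_T(v)v^i\qquad(0\le i<d).
\]
This space is deterministic, of dimension at most $2d+1$. Call $T$ \emph{bad} if some $X_{P,j}$ with $P\in T$ and $j\in\mathcal J$ is within $\delta$ of $V_T$ in $L^1$.

\emph{Step 1: a tube is bad with probability at most $C\delta$.} Combine Lemma \ref{lem:tube} with a $\delta^2$-net of $\mathcal J$. By Markov's inequality, we obtain $C\delta^{-C_2}$ fixed pairs $(P,j)$ whose paths approximate every $X_{P,j}$ to within $\delta$, except on an event of probability $C\delta$.

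Fix one such pair, and let $N=\lceil C_2\rceil+2d+2$. Take tent functions $\vartheta_1,\dots,\vartheta_N$ of height one, whose supports in $[0,1]$ have length $1/(2N)$ and are separated by gaps of that length. Set
\[
W_i=-\int_0^1\vartheta_i'X_{P,j}=\int_0^1\vartheta_ij\,dH_P .
\]
Since $K\ge\delta^{-2}$ is large, the $W_i$ involve disjoint sets of pixels and are independent. Their coefficients are at most $CK^{-1/2}$. In each layer of pixels the chord has length at least $c\epsilon$ in some pixel, so their variances are at least $c/N$. The Berry--Esseen theorem gives
\[
\sup_x\mathbb P(|W_i-x|\le t)\le C(t+\delta).
\]
If $X_{P,j}$ is within $2\delta$ of $V_T$, then $(W_i)$ is within $C\delta$ of a fixed subspace of $\mathbb R^N$ of dimension at most $2d+1$. Choosing a maximal minor, write this subspace as a graph over at most $2d+1$ coordinates, with coefficients bounded by one. Conditioning on these coordinates bounds the probability by $C\delta^{N-2d-1}\le C\delta^{C_2+1}$. A union bound completes this step.

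\emph{Step 2: summation over good chords.} Apply Lemma \ref{lem:count} with $w_T=\log(1/(C\delta))$ on bad tubes, $w_T=0$ on the others, and $t=\frac12\log(1/(C\delta))$. As $\epsilon\le\delta^2$, we obtain $\zeta$ with $\E\zeta\le C\delta^c$ such that, for every $\phi$, the deep chords in bad tubes cover a volume of at most $\zeta/2$. Since $J_\alpha\le C$, a ray of length at least $C_1\rho$ has at least half its mass on deep chords, if $C_1$ is large. So the deep chords in good tubes cover a volume of at least $\frac12(|\{\lambda\ge C_1\rho\}|-\zeta)$.

On such a chord $P\in T$, (F3) gives
\[
|m[r]|\,j=\text{const}\pm\int_{P_v}(g+h+z)j\,dl .
\]
Since $g=g_T+O(\epsilon)$ on $P$, the function $(|m[r]|-F_T)j$ equals $\pm\sigma\sqrt{\epsilon\rho}\,X_{P,j}$ plus an element of $V_T$, up to an error $O(\epsilon+\rho\norm z_\infty)$. The conditional average of $\big||m[r]|-F_T\big|$ on $P$ is therefore at least
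\[
c\,\delta\sigma\sqrt{\epsilon\rho}-C(\epsilon+\rho\norm z_\infty).
\]
At the point $y\in P$ of height $v$, we also have
\[
|F_T(v)-F(y)|\le\epsilon^{-d}\int_{|x|\le C\epsilon}|F(y+x)-F(y)|\,dx .
\]
The integral of the right side over $Y$ is at most $C\omega_F(\epsilon)$. Integrating over the good chords by (F2) proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
We cut each ray into chords that shrink toward its ends. The deep chords at the dyadic scales $\rho\ge\epsilon$ are nested. The maximal ones cover the ray except within $C_3\epsilon$ of its ends, and a maximal one at scale $\rho$ lies within $C_3\rho$ of an end. Let $E_\rho$ be the set of points on rays of length at most $L$ that lie within $C_3\rho$ of an end. Since $J_\alpha\le C$,
\begin{equation}\label{ends}
\int_{E_\rho}\lambda\,dy\le C\rho .
\end{equation}

At scale $\rho$ take the weights $w_T=cH_T^*$, and write $w_\phi^\rho$ for the resulting function. Lemma \ref{lem:count} applies to them by Lemma \ref{lem:tube}. If $P'$ is a subsegment of a deep chord $P\in T$, then integration by parts and \Eq{harnack} give
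\[
\Big|\int_{P'}hJ_\alpha\,dl\Big|\le C\sigma\sqrt{\epsilon\rho}\;w_T\min_PJ_\alpha\le C\sigma\sqrt{\epsilon/\rho}\;\lambda\av{w_T\chi_P}.
\]
Summing over maximal chords and integrating over needles,
\[
\int_{\{\lambda\le L\}}D_\alpha(h)\,dq_\phi\le\int_{E_\epsilon}\lambda|h|+C\sigma\sum_{\epsilon\le\rho\le L}\sqrt{\epsilon/\rho}\int_{E_\rho}\lambda w_\phi^\rho .
\]
By Cauchy--Schwarz and \Eq{ends}, the first term is at most $C\sqrt{\epsilon L}\norm h_2$, and $\E\norm h_2\le\sigma$. For the others, \Eq{ends} and Lemma \ref{lem:count} with $t=c^{-1}\log(L/\rho)$ give
\[
\E\sup_\phi\int_{E_\rho}\lambda w_\phi^\rho\le Ct\rho+CL\big(\exp(-ct)+\epsilon\big)\le C\rho\log(2L/\rho).
\]
The sum of $\sqrt\rho\log(2L/\rho)$ over dyadic $\rho\le L$ is at most $C\sqrt L$. This proves the first claim. The second follows by taking $L=\sqrt d$ and using \Eq{model}.
\end{proof}

We record a consequence. Proposition \ref{prop:basic}, Theorem \ref{thm:noise} and the bound $|a_\alpha[g]|\le C\lambda$ give
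\begin{equation}\label{short}
\E\sup_\phi\int_{\{\lambda\le L\}}|m[r]|\le C\big(L+s\sqrt L\big),
\end{equation}
where the supremum is over potentials of $r$.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Put $k=r-g$. We always have $\norm{m[r]-m[g]}_1\le2\struc g+2\ray k$. Together with Proposition \ref{prop:cont}, this shows that for each $\kappa>0$,
\[
\norm{m[r]-m[g]}_1\le\kappa+C_\kappa\ray k .
\]
By Theorem \ref{thm:noise}, the first statement implies the second. The second implies the third. The third implies the first once \Eq{lower} is proved.

Let $a=|m[g]|$, and fix $\kappa>0$ with $|\{a\ge\kappa\}|\ge2\kappa$. Choose $\delta$ in Lemma \ref{lem:rough} so that $\E\zeta\le\kappa/12$. Let $L=c_1\min(1,s^{-2})$. By \Eq{short}, for small $c_1$ we have $\int_{\{\lambda\le L\}}|m[r]|\le\kappa^2/2$ with probability at least $5/6$. On this event either $\norm{m[r]-m[g]}_1\ge\kappa^2/2$, which gives \Eq{lower}, or $\int_{\{\lambda\le L\}}a\le\kappa^2$. The second alternative implies $|\{\lambda>L\}|\ge\kappa$.

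Suppose first that $L\ge2C_1\epsilon\delta^{-2}$. Apply Lemma \ref{lem:rough} with $F=a$ and $L/2<C_1\rho\le L$. With probability at least $2/3$, both $\zeta\le\kappa/2$ and $\norm z_\infty\le C(1+\sigma)\epsilon$. In the second alternative we then obtain
\[
\norm{m[r]-m[g]}_1\ge c\,\sigma\sqrt{\epsilon\rho}-C\sigma\epsilon\rho-C\big(\epsilon+\omega_a(\epsilon)\big).
\]
For large $\ell$ the first term absorbs the second, and $\sigma\sqrt{\epsilon\rho}\ge c\min(1,s)$. So \Eq{lower} holds with probability at least $1/2$.

If instead $L<2C_1\epsilon\delta^{-2}$ and $\ell$ is large, then $\sigma\epsilon\ge c$. The function $\psi$ equal to $\operatorname{sgn}(\xi_Q)\operatorname{dist}(y,\partial Q)$ on each pixel is 1-Lipschitz. Hence
\[
\norm{m[r]-m[g]}_1\ge\int_Y\psi(h+z)\ge c\epsilon\norm h_1-\epsilon\norm z_\infty .
\]
By the law of large numbers and \Eq{model}, this exceeds a positive constant with probability tending to one.
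\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:layer}]
Let $G(x)=\int_0^x\gamma$, so that $G(x)\ge cx(1-x)$. Then $m[g]=G(y_1)\mathbf e_1$, with potential $-y_1$. Thus $\omega_{|m[g]|}(\epsilon)\le C\epsilon$, and the lower bound follows from \Eq{lower}. By \Eq{floor}, $\E\struc r\le C$, so it remains to prove the upper bound $Cs$. Write $m[r]=(m_1,m')$ and $k=r-g$, and fix a potential $\phi$ of $r$.

\emph{Step 1: needles are nearly uniform in $y_1$.} Let $\mu_\alpha$ be the law of $y_1$ on the needle $\alpha$. Let $\tau_\alpha\in[0,2]$ be the total variation norm of $\mu_\alpha-dx$ on $[0,1]$. We claim that
\begin{equation}\label{tv}
c\,\tau_\alpha\le\int_Yg^2-\av{g^2}+C|\av g| .
\end{equation}
If $\mu_\alpha$ is a point mass at $x_1$, this follows by expanding $\int(\gamma-\gamma(x_1))^2\ge c$. Otherwise $\mu_\alpha$ has a log-concave density $p$, which is a polynomial of degree less than $d$ on its support $S$. Let $x_1,x_2$ be the endpoints of the interval $\{p\ge1\}$. Since $\gamma'\le-c$,
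\[
\int_0^1\big(\gamma-\gamma(x_1)\big)\big(\gamma-\gamma(x_2)\big)(1-p)\,dx\ge c\int_0^1|x-x_1||x-x_2||1-p|\,dx\ge c\,\tau_\alpha .
\]
For the last inequality, integrate over the complement of $S$ if $|S|<1/2$. If $|S|\ge1/2$, use the equivalence of norms for polynomials on $S$, together with $\int_S|1-p|\ge\tau_\alpha/2$. Expanding the left side gives \Eq{tv}.

If $\lambda\ge1/2$, then $|\av g|=|\av k|\le2D_\alpha(k)$. If $\lambda<1/2$, then $\tau_\alpha\ge1$, so the last term of \Eq{tv} is at most $c\tau_\alpha/2+C\av g^2$. The first two terms on the right of \Eq{tv} cancel on integration. By Proposition \ref{prop:basic},
\[
\int\tau_\alpha\,dq_\phi\le C\ray k .
\]

\emph{Step 2: the first component.} If $\tau_\alpha<1$, then at the point of the needle with $y_1=x$,
\[
(e\cdot\mathbf e_1)\,a_\alpha[g]\,p(x)=\int_0^x(\gamma-\av g)\,p=G(x)+O(\tau_\alpha).
\]
Hence $\av{|(e\cdot\mathbf e_1)a_\alpha[g]-G|}\le C\tau_\alpha$, and this bound is trivial if $\tau_\alpha\ge1$. Step 1, Proposition \ref{prop:basic} and Theorem \ref{thm:noise} now give $\E\norm{m_1-G}_1\le Cs$.

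\emph{Step 3: the other components.} Let $\mathcal E=\int(|m[r]|-m_1)$. The integral of the first component is the same for all flows admissible for $r$. Comparing with $G\mathbf e_1+m_0$ therefore gives
\[
\mathcal E\le C\int_Y\min\Big(|m_0|,\frac{|m_0|^2}G\Big)\le C\int_Y|m_0|^{5/4}G^{-1/4}\le C\norm{m_0}_2^{5/4}.
\]
The last step is H\"older's inequality with $G^{-2/3}\in L^1$. By \Eq{floor} and the lower bound on $\sigma$, we have $\E\mathcal E\le C(\sigma\epsilon\sqrt\ell)^{5/4}\le Cs^2$. Since $|m'|^2\le2|m[r]|(|m[r]|-m_1)$,
\[
\E\norm{m'}_1\le\big(2\,\E\struc r\;\E\mathcal E\big)^{1/2}\le Cs .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:length}]
Since $|\nabla\phi|\le1$ and $\int(\phi_g-\phi)r\le0$,
\[
\int_Y|m[g]|\,|\nabla\phi-\nabla\phi_g|^2\le2\int_Y|m[g]|\,(1-\nabla\phi\cdot\nabla\phi_g)=2\int_Y(\phi_g-\phi)g\le4\struc{r-g}.
\]
This tends to zero in probability by \Eq{floor}. The second claim follows from \Eq{short} with $L=1/(\Lambda s^2)$ and Markov's inequality.

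For the third, apply Lemma \ref{lem:rough} with $F=0$ and $\Lambda s^{-2}/2<C_1\rho\le\Lambda s^{-2}$. Choose $\delta$, independently of $\Lambda$, so that $\mathbb P(\zeta>\kappa/2)\le\kappa/3$. The lemma applies for large $\ell$, because $\rho\to0$ and $\rho/\epsilon\ge c(\sigma\epsilon)^{-2}\to\infty$. With probability tending to one, it gives
\[
c\,\delta\sqrt\Lambda\,\big(|\{\lambda\ge\Lambda s^{-2}\}|-\zeta\big)\le\struc g+1 .
\]
Taking $\Lambda$ large completes the proof.
\end{proof}

\end{document}
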